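# RESTLESS BANDITS, SUPERMODULARITY IN CUMULATIVE WORK AND INDEXABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a discounted restless bandit, with countably many states and rewards obeying a standard growth condition, is indexable whenever it is *supermodular in cumulative work*. This means that its trajectories can be coupled so that replacing the cumulative activation counts of two policies by their pointwise maximum and minimum never lowers their combined expected reward over a finite horizon. The condition involves no discount factor, no ordering of the states and no guess at the optimal policies. We obtain three further results. (i) For a coupling with finitely many outcomes per period, the condition is also necessary if indexability is to persist under all discount factors, bounded random lifetimes and adapted activation bonuses. (ii) Independent supermodular bandits satisfy joint conservation inequalities. These yield a performance bound that is at least as tight as Whittle's, and is exact for classical bandits engaged one at a time. (iii) Several multidimensional models in an observed Markov environment are indexable at every discount factor: release control of fork–join networks with increasing convex work-in-progress costs, lost-sales production with any fixed lead time and increasing convex holding costs, and status updating with a one-packet buffer and increasing age penalties.

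*Keywords:* Stochastic scheduling; restless bandits; Whittle index; supermodularity; conservation laws; queueing networks

2020 Mathematics Subject Classification: Primary 90B36; Secondary 90C40, 90B22

## 1. Introduction

Whittle's index policy [28] is the standard heuristic for sharing a resource among projects that keep evolving when they are not engaged. It extends the optimal policy of Gittins [9] for classical bandits, but it is defined only for *indexable* projects: raising the charge for engaging the project must never turn a passive state into an active one. Whittle showed that this property can fail, and asked for simple conditions that guarantee it.

The first general answer was given by Niño-Mora [16], through partial conservation laws (PCL). One proposes a family of policies, shows that their marginal workloads are positive, and checks that an adaptive-greedy algorithm produces its indices in monotone order. The method has been extended to real state spaces [17], and it underlies the proof of indexability for scalar Kalman filters [7]. Other general conditions require, for example, a discount factor below one half, nearly equal transition laws, or an active action that restarts the project [1]. A given finite instance can also be tested numerically [8].

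As the survey [18] explains, proofs for whole classes of models normally start from a family of structured policies, usually thresholds on a line. For a tandem queue, or an inventory with orders in transit, the state is a vector and the optimal policy has no known explicit form. Results for such states have been obtained one model at a time. They include bandits with delayed responses [6], admission control with a delay of one period [12], and two-dimensional age-of-information models [13], [21].

Our approach is to order the policies instead of the states. Let $a_t\in\{0,1\}$ be the action at epoch $t$, and let $n_t=a_0+\dots+a_{t-1}$ be the cumulative work. Then

$$\sum_{t\ge0}\beta^ta_t=(1-\beta)\sum_{t\ge1}\beta^{t-1}n_t .\tag{1.1}$$

Thus Whittle's charge puts a positive price on every coordinate of the path $n$, whose first coordinate is the initial action. If the reward is supermodular in $n$, a higher charge should lower the entire optimal path, and with it the initial action. Informally, supermodularity says that advancing one activation makes it more attractive to advance another.

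We develop this observation into four contributions.

1. *Sufficiency* (Theorem 1). Supermodular projects are indexable, and their marginal workloads under the optimal index policies are at least $1-\beta$. With finitely many states and distinct indices, they are PCL-indexable.
2. *Necessity* (Theorem 2). For a finite coupling of the trajectories, supermodularity is equivalent to indexability under all discount factors, bounded independent lifetimes and adapted activation bonuses.
3. *Conservation laws for several projects* (Theorems 3 and 4). The restless bandit laws of [16] concern one project and a calibrating project. We obtain inequalities for $M$ independent supermodular projects, $K$ of which are engaged at each epoch. They subtract an explicit nonnegative term from Whittle's bound. For classical bandits with $K=1$ they are tight and give Gittins's theorem.
4. *Applications* (Theorem 5 and Proposition 1). Under the cost assumptions of Section 6, we prove indexability for fork–join networks, lost-sales production with lead times, and buffered status updating. The first two have states of arbitrarily large dimension, and we know of earlier indexability results for them only in one-dimensional cases.

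The ingredients have a long history. The exchange step in Lemma 2 is Topkis's [22], and Theorem 2 is in the spirit of the converse theorems of Milgrom and Shannon [15]. Our schedules are the optional increasing paths of Walsh [24], which Mandelbaum [14] used for classical bandits. Submodularity in event counts has been used to prove that optimal controls are monotone in the state [26], [10], [29]. Under the name of multimodularity, it has been used to optimize open-loop sequences [11], [2]. The sample-path calculations of Section 6 are of the kind found in those works. What we add is the link between this structure and indexability under feedback control, together with its converse and the conservation laws.

Section 2 fixes notation. Sections 3 and 4 prove sufficiency and necessity, and Section 5 treats several projects. Section 6 contains the examples, and Section 7 discusses the limits of the results.

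## 2. Indexability and marginal workloads

A project has a countable state space $N$, transition matrices $\mathbf P^a=(p^a_{ij})$ and expected rewards $R_i^a$. Action $a=1$ is active and action $a=0$ is passive. The discount factor is $0<\beta<1$. We impose the following condition throughout.

**Assumption 1.** *There are weights $\mu_i\ge1$ and a constant $1\le\kappa<1/\beta$ such that $|R_i^a|\le\mu_i$ and $\sum_jp^a_{ij}\mu_j\le\kappa\mu_i$ for all $i$ and $a$.*

Bounded rewards satisfy Assumption 1. Under it the usual theory of discounted dynamic programming applies [20, Section 6.10].

We charge $\gamma\in\mathbb R$ per activation, which is equivalent to paying Whittle's subsidy $\gamma$ for passivity. Let $V_i(\gamma)$ be the optimal value from state $i$, over all randomized history-dependent policies. The advantage of the active action is

$$\Delta_i(\gamma)=R_i^1-R_i^0-\gamma+\beta\sum_j(p^1_{ij}-p^0_{ij})V_j(\gamma).$$

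It is continuous in $\gamma$, since every $V_j$ has Lipschitz constant at most $1/(1-\beta)$.

**Definition 1.** (Whittle [28].) The project is *indexable* if for each state $i$ there is a real number $\gamma_i$, its *Whittle index*, such that $\Delta_i(\gamma)\le0$ exactly when $\gamma\ge\gamma_i$. We then write $S(\gamma)=\{i:\gamma_i>\gamma\}$.

For $S\subseteq N$, the *$S$-active policy* engages the project exactly on $S$. Let $T_i^S$ be its expected discounted number of activations from $i$. The *marginal workload*, written $A_i^{S^c}$ in [16], is

$$w_i^S=1+\beta\sum_j(p^1_{ij}-p^0_{ij})T_j^S .$$

For a policy $u$ started at $i$, let $x_j^a(u)$ be the expected discounted number of times that action $a$ is taken in state $j$. Write $z^\pm=\max(\pm z,0)$. Summing the one-step equations for $V$ and $T^S$ along the trajectory gives

$$\sum_{j,a}(R_j^a-\gamma a)x_j^a(u)=V_i(\gamma)-\sum_j\Delta_j(\gamma)^+x_j^0(u)-\sum_j\Delta_j(\gamma)^-x_j^1(u),\tag{2.1}$$

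$$\sum_jx_j^1(u)=T_i^S-\sum_{j\in S}w_j^Sx_j^0(u)+\sum_{j\notin S}w_j^Sx_j^1(u).\tag{2.2}$$

The second identity is the decomposition law of [16, Theorem 3].

If the project is indexable, the $S(\gamma)$-active policy is optimal at charge $\gamma$. Hence $-T_j^{S(\gamma)}$ is a subgradient of the convex function $V_j$ at $\gamma$. Integrating, and using $\Delta_i(\gamma_i)=0$, we obtain

$$\Delta_i(\bar\gamma)=\int_{\bar\gamma}^{\gamma_i}w_i^{S(\gamma)}\,d\gamma,\qquad\bar\gamma\in\mathbb R.\tag{2.3}$$

## 3. Supermodular projects

### 3.1. Realizations and schedules

To take the maximum of two policies, we must run them on one probability space. For a word $h\in\{0,1\}^t$ of actions, let $|h|$ be its number of ones, and let $ha$ be the word followed by action $a$.

**Definition 2.** (*Realization.*) A *realization from state $i$* consists of σ-fields $\mathcal G_{t,k}$, $0\le k\le t$, on a probability space, and of random states $X_h$, one for each word, such that

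(i) $\mathcal G_{t,k}\subseteq\mathcal G_{t+1,k}\cap\mathcal G_{t+1,k+1}$;

(ii) $X_\emptyset=i$, and $X_h$ is $\mathcal G_{t,|h|}$-measurable for $h\in\{0,1\}^t$;

(iii) $\mathbb P(X_{ha}=j\mid\mathcal G_{t,|h|})=p^a_{X_hj}$ for $h\in\{0,1\}^t$.

Typically $\mathcal G_{t,k}$ records the external disturbances of the first $t$ periods and the outcomes of the first $k$ activations. The state $X_h$ may depend on the entire word $h$.

A *path* is a sequence $n=(n_t)_{t\ge0}$ with $n_0=0$ and actions $a_t=n_{t+1}-n_t\in\{0,1\}$. Paths are closed under pointwise maximum $\vee$ and minimum $\wedge$. A *schedule* is a random path such that

$$\{n_{t+1}>k\}\in\mathcal G_{t,k},\qquad0\le k\le t.\tag{3.1}$$

**Lemma 1.** *Schedules are closed under $\vee$ and $\wedge$. A random path is a schedule if and only if, for all $t$, $h\in\{0,1\}^t$ and $a$, the event that its actions begin with $ha$ belongs to $\mathcal G_{t,|h|}$.*

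*Proof.* The operations $\vee$ and $\wedge$ take unions and intersections of the events in (3.1), which proves the first claim.

For a schedule, both

$$\{n_s=k,\,a_s=1\}=\{n_{s+1}>k\}\setminus\{n_s>k\}$$

and

$$\{n_s=k,\,a_s=0\}=\{n_s>k-1\}\setminus\{n_{s+1}>k\}$$

lie in $\mathcal G_{s,k}$. Intersecting such events along the word $ha$ gives an event in $\mathcal G_{t,|h|}$.

Conversely, $\{n_{t+1}>k\}$ is the union, over $s\le t$ and $h\in\{0,1\}^s$ with $|h|=k$, of the events that the actions begin with $h1$. Each of these lies in $\mathcal G_{s,k}\subseteq\mathcal G_{t,k}$. ∎

Under a schedule, let $X_t$ be the state indexed by its first $t$ actions. By Lemma 1 and Definition 2(iii), the law of $X_{t+1}$ given the states and actions up to epoch $t$ is $p^{a_t}_{X_t\,\cdot}$. Thus every schedule performs as an admissible, possibly randomized, policy. Conversely, Lemma 1 shows that every deterministic policy defines a schedule. Put

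$$F_H(n)=\mathbb E\sum_{t<H}R^{a_t}_{X_t}.$$

**Definition 3.** (*Supermodularity.*) A realization is *supermodular* if

$$F_H(n\vee n')+F_H(n\wedge n')\ge F_H(n)+F_H(n')\tag{3.2}$$

for all $H\ge1$ and all schedules $n,n'$. A project is *supermodular* if it has a supermodular realization from every state.

A function is called *modular* if it satisfies (3.2) with equality, and *submodular* if it satisfies the reverse inequality. At each epoch, the steps $(n_t,n_{t+1})$ of $n\vee n'$ and $n\wedge n'$ are those of $n$ and $n'$ in some order. Hence *every function of a single step is modular*.

For example, consider a classical bandit, where $\mathbf P^0=\mathbf I$. Take a Markov chain $(Z_k)$ with matrix $\mathbf P^1$, and put $X_h=Z_{|h|}$ and $\mathcal G_{t,k}=\sigma(Z_0,\dots,Z_k)$. For each outcome, each reward is a function of a single step. So classical bandits are supermodular under arbitrary rewards.

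### 3.2. The indexability theorem

**Lemma 2.** (Uncrossing.) *Let $F$ be supermodular and $W$ modular on schedules. Let $\mathcal L_0,\mathcal L_1$ be sets of schedules such that $n\vee n'\in\mathcal L_1$ and $n\wedge n'\in\mathcal L_0$ whenever $n\in\mathcal L_1$ and $n'\in\mathcal L_0$. Suppose that the maxima $\varphi_a(\gamma)=\max_{\mathcal L_a}(F-\gamma W)$ are attained, and let $\gamma<\gamma'$.*

(i) *If $n$ attains $\varphi_1(\gamma')$ and $n'$ attains $\varphi_0(\gamma)$, then*

$$(\varphi_1-\varphi_0)(\gamma)-(\varphi_1-\varphi_0)(\gamma')\ge(\gamma'-\gamma)\,[W(n)-W(n\wedge n')].$$

(ii) *If $n$ attains $\varphi_1(\gamma)$ and $n'$ attains $\varphi_0(\gamma')$, then $W(n\vee n')\le W(n)$.*

*Proof.* In both cases, evaluating $n\vee n'$ at $\gamma$ and $n\wedge n'$ at $\gamma'$ gives

$$\varphi_1(\gamma)+\varphi_0(\gamma')\ge F(n)+F(n')-\gamma W(n\vee n')-\gamma'W(n\wedge n').$$

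By modularity of $W$, the right-hand side equals

$$\varphi_1(\gamma')+\varphi_0(\gamma)+(\gamma'-\gamma)[W(n)-W(n\wedge n')]$$

in case (i), and

$$\varphi_1(\gamma)+\varphi_0(\gamma')+(\gamma'-\gamma)[W(n\vee n')-W(n)]$$

in case (ii). ∎

Let $\tau$ be independent of everything else, with $\mathbb P(\tau=t)=(1-\beta)\beta^{t-1}$ for $t\ge1$. As in (1.1), the discounted reward and work of a schedule are

$$F(n)=\sum_{H\ge1}\mathbb P(\tau=H)F_H(n),\qquad W(n)=\mathbb E\,n_\tau.\tag{3.3}$$

The series converges absolutely by Assumption 1. Let $\mathcal L_a$ be the set of schedules whose first action is $a$. Let $n^{a,S}\in\mathcal L_a$ follow the $S$-active policy from epoch 1 onwards.

**Theorem 1.** (Indexability under supermodularity.) *A supermodular project is indexable at every discount factor for which Assumption 1 holds. For each state $i$, and in any supermodular realization from $i$, the following hold.*

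(i) *If $\gamma<\gamma'$, then $\Delta_i(\gamma)-\Delta_i(\gamma')\ge(1-\beta)(\gamma'-\gamma)$.*

(ii) *For every $\gamma$, we have $n^{1,S(\gamma)}\ge n^{0,S(\gamma)}$ almost surely, and $w_i^{S(\gamma)}\ge1-\beta$.*

(iii) *The Whittle index is*

$$\gamma_i=\max_{n\in\mathcal L_1}\ \inf_{n'\in\mathcal L_0,\ n'\le n}\ \frac{F(n)-F(n')}{W(n)-W(n')}.$$

*Proof.* By (3.3), $F$ is supermodular and $W$ is modular. Schedules perform as admissible policies, so $n^{a,S}$ attains $\varphi_a(\gamma)$ whenever the $S$-active policy is optimal at $\gamma$. Therefore $\varphi_1-\varphi_0=\Delta_i$.

(i) If $n\in\mathcal L_1$ and $n'\in\mathcal L_0$, then $n\ge n\wedge n'$, with a difference of one at time 1. Hence $W(n)-W(n\wedge n')\ge1-\beta$, and Lemma 2(i) gives the inequality. The continuous function $\Delta_i$ thus decreases strictly from $+\infty$ to $-\infty$, which proves indexability.

(ii) For $\gamma'>\gamma$, apply Lemma 2(ii) to $n=n^{1,S(\gamma)}$ and $n'=n^{0,S(\gamma')}$. Every time has positive weight in $W$, so $n'\le n$ almost surely.

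Let $\gamma'\downarrow\gamma$ along a sequence. Then $S(\gamma')\uparrow S(\gamma)$. For each outcome only finitely many states $X_h$ matter up to a given time, so $n'$ converges pointwise to $n^{0,S(\gamma)}$. This proves the domination. The bound on the marginal workload follows from $w_i^S=W(n^{1,S})-W(n^{0,S})$.

(iii) Put $J=F-\gamma_iW$. Both $u=n^{1,S(\gamma_i)}$ and $v=n^{0,S(\gamma_i)}$ maximize $J$ over all schedules. For $n=u$, every ratio is therefore at least $\gamma_i$. For any $n\in\mathcal L_1$,

$$J(n)-J(n\wedge v)\le J(n\vee v)-J(v)\le0,$$

so the ratio at $n'=n\wedge v$ is at most $\gamma_i$. ∎

**Corollary 1.** *Consider a supermodular project with finitely many states.*

(i) *If its indices are distinct, it is PCL-indexable, in the sense of [16, Definition 4], with respect to the chain of sets $S(\gamma)$.*

(ii) *As $\beta\uparrow1$, each index has a limit $\bar\gamma_i\in[-\infty,\infty]$. For every real $\gamma$ other than these limits, the $\{i:\bar\gamma_i>\gamma\}$-active policy is optimal at charge $\gamma$ under the time-average criterion.*

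*Proof.* (i) The chain grows by one state at a time, and its marginal workloads are positive. Label the states so that $\gamma_1>\gamma_2>\cdots$. For $\gamma\ge\gamma_1$, resting forever is optimal. Hence $\Delta_i(\gamma)=\hat R_i-\gamma$ there, where $\hat R_i$ is the normalized active reward of [16, Section 4]. Now (2.3) gives

$$\hat R_i=\gamma_1+\sum_{k=2}^iw_i^{\{1,\dots,k-1\}}(\gamma_k-\gamma_{k-1}).$$

This is the triangular system that the adaptive-greedy algorithm solves on the chain. Its solution is decreasing, so the rewards are admissible.

(ii) For fixed $\gamma$, some stationary policy is optimal for all $\beta$ near 1 [20, Section 10.1]. For such $\beta$, the advantage $\Delta_i(\gamma)$ is a rational function of $\beta$. Its sign, which is that of $\gamma_i-\gamma$, is therefore eventually constant. Since this holds for every $\gamma$, the limit exists. The stated policy is optimal for all $\beta$ near 1, and hence is average optimal. ∎

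## 4. A converse

A particular project can be indexable for reasons unrelated to supermodularity, such as a small discount factor. We now show that supermodularity is exactly the condition under which indexability survives changes in the value of time and in the payment for work.

Call a realization *finite* if, for each $H$, the σ-field generated by the $\mathcal G_{t,k}$ with $t\le H$ is finite and has no nonempty null set. Every finite-state project has finite realizations. For example, draw in each period an independent random map from state–action pairs to next states.

A *variant* of a finite realization is specified by

- a discount factor $\beta$;
- an independent lifetime $\zeta\in\{1,\dots,H\}$, for some $H$ with $\mathbb P(\zeta=H)>0$;
- real $\mathcal G_{t,k}$-measurable bonuses $b_{t,k}$, where $b_{t,k}$ is paid if the $(k+1)$th activation occurs at epoch $t$.

The variant is itself a finite-state restless bandit. Its states are an absorbing state with zero rewards, and the pairs $(h,B)$ with $h\in\{0,1\}^t$, $t<H$, and $B$ an atom of $\mathcal G_{t,|h|}$. In state $(h,B)$, action $a$ earns the value on $B$ of $R^a_{X_h}+ab_{t,|h|}$. It leads to $(ha,B')$ with probability $\mathbb P(\zeta>t+1\mid\zeta>t)\,\mathbb P(B'\mid B)$, and otherwise to the absorbing state.

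**Theorem 2.** (Characterization.) *For a finite realization, the following are equivalent:*

(i) *the realization is supermodular;*

(ii) *every variant is indexable, with $w_j^{S(\gamma)}>0$ for all its states $j$ and all $\gamma$;*

(iii) *every variant is indexable.*

*Proof.* Only the coordinates $n_1,\dots,n_H$ matter, so we truncate schedules at $H$. A truncated schedule extends to a full one by resting. By Lemma 1, schedules are exactly the paths generated by the deterministic stationary policies of the variant, started from an atom of $\mathcal G_{0,0}$ drawn according to $\mathbb P$.

Put $d_t=\beta^t\mathbb P(\zeta>t)$ and $\lambda_r=d_{r-1}-d_r$ for $1\le r\le H$. Then $\lambda$ is a strictly positive probability vector. Every such vector arises in this way, since we may choose $\beta<1$ larger than all the ratios $d_{t+1}/d_t$.

The absorption time does not depend on the actions. Up to a term independent of the schedule, the variant's objective is therefore $F-\gamma W$, where now

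$$F(n)=\sum_{r=1}^H\lambda_rF_r(n)+\mathbb E\sum_{t<H}d_ta_tb_{t,n_t},\qquad W(n)=\sum_{r=1}^H\lambda_r\,\mathbb En_r .$$

The bonus term is modular, being a sum of functions of single steps.

*(i) implies (ii).* Fix a state $(h,B)$ at epoch $t$. Let $\mathcal L_a$ consist of the schedules that begin with $h$, take action $a$ at epoch $t$ on $B$, and rest from epoch $t$ onwards off $B$. Lemma 2 applies, with

$$\varphi_1-\varphi_0=d_t\,\mathbb P(B)\,\Delta_{(h,B)},\qquad W(n)-W(n\wedge n')\ge\lambda_{t+1}\mathbb P(B).$$

So $\Delta_{(h,B)}$ decreases at a rate bounded away from zero. The absorbing state has advantage $-\gamma$. Hence the variant is indexable. By (2.3), $-w_j^{S(\gamma)}$ is the right derivative of $\Delta_j$ at $\gamma$, and so $w_j^{S(\gamma)}>0$.

Clearly (ii) implies (iii).

*(iii) implies (i).* Suppose that, for some $H$, a pair of schedules has a positive defect

$$\delta(n,n')=F_H(n)+F_H(n')-F_H(n\vee n')-F_H(n\wedge n').$$

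We construct a variant that is not indexable. A *cell* is a triple $(t,k,B)$, with $k\le t<H$ and $B$ an atom of $\mathcal G_{t,k}$. Identify a schedule $n$ with the set of cells for which $B\subseteq\{n_{t+1}>k\}$. Then $\vee$ and $\wedge$ become union and intersection.

*Step 1: if $v\subsetneq n$ are schedules, then $v\cup\{c\}$ is a schedule for some $c\in n\setminus v$.* Choose $c=(t,k,B)$ in $n\setminus v$ with $k$ least and, subject to that, with $t$ greatest. On $B$ we have $v_{t+1}\le k<n_{t+1}$ and $n_t\ge k$.

Whenever $v_r<n_r$ at some outcome, $n\setminus v$ contains a cell of the form $(r-1,v_r,\cdot)$. Minimality of $k$ thus forces $v_t=v_{t+1}=k$ on $B$. Maximality of $t$ forces $v_{t+2}=k+1$ on $B$ if $t+2\le H$. Adding $\mathbf 1_B$ to $v_{t+1}$ therefore gives a path, and this path satisfies (3.1).

*Step 2: reduction to two cells.* Among the pairs with positive defect, choose $n,n'$ with the smallest symmetric difference. Neither contains the other. Put $v=n\cap n'$. If a schedule $m$ lay strictly between $v$ and $n$, then

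$$\delta(n,n')=\delta(m,n')+\delta(n,m\cup n'),$$

and both pairs on the right would have a smaller symmetric difference. This is impossible. By Step 1 and symmetry,

$$n=v\cup\{(t,k,B)\},\qquad n'=v\cup\{(s,l,B')\}.$$

Here $v_{t+1}=k$ on $B$ and $v_{s+1}=l$ on $B'$. If $s=t$, then $B$ and $B'$ are disjoint. In that case $\{n\vee n',n\wedge n'\}=\{n,n'\}$ at each outcome, and the defect is zero. We may therefore assume that $s<t$.

*Step 3: choice of the variant.* Since $s+1<t+1\le H$, we can choose $\lambda$ so that

$$\lambda_{t+1}\mathbb P(B)>\lambda_{s+1}\mathbb P(B'),$$

with $\lambda_H$ so close to 1 that $\sum_r\lambda_rF_r$ has a defect $\delta'>0$ at $(n,n')$. The displayed inequality says that $W(n)>W(n')$.

Bonuses can assign any value $\theta$ to any cell $(q,j,C)$. Indeed, for $j\le r\le q$, add

$$\frac{\theta\,\mathbb P(C\mid\mathcal G_{r,j})}{d_r\,\mathbb P(C)}$$

to $b_{r,j}$. For a schedule $m$, the events $\{m_r=j,\,m_{r+1}=j+1\}\in\mathcal G_{r,j}$ partition $\{m_{q+1}>j\}$. So $F(m)$ increases by $\theta$ if $m$ contains the cell, and is unchanged otherwise.

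Choose the values of the two special cells so that $F(n)=F(n')=F(v)+\delta'/2$. Then $F(n\cup n')=F(v)$. Give the cells of $v$ a large positive value, and the cells outside $n\cup n'$ a large negative value. Now $n$ and $n'$ are the only optimal schedules at $\gamma=0$. Since $W(n)>W(n')$, the schedule $n$ is uniquely optimal for small $\gamma<0$, and $n'$ is uniquely optimal for small $\gamma>0$.

On $B'$ the two schedules share their first $s$ actions, and $v_s=l$. By Lemma 1 these actions form a single word $h$. Both schedules thus reach $(h,B')$ with positive probability, and there $n$ rests while $n'$ works. So resting is optimal in this state at small negative charges. It is not optimal at small positive charges, since otherwise $n'$ would not be the unique optimum. The variant is not indexable. ∎

An indexable project need not be PCL-indexable [16, Section 6.2]. Theorem 2 and the proof of Corollary 1(i) show that this gap closes, apart from ties between indices, once indexability is required of all variants.

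## 5. Conservation laws for several projects

Consider $M$ supermodular projects with independent transitions, exactly $K$ of which are engaged at each epoch, where $1\le K<M$. We take their state spaces to be disjoint, so that $w_j^S$, $x_j^a(u)$ and $S(\gamma)$ make sense on their union. Fix an initial state $\mathbf i=(i_1,\dots,i_M)$.

Let $Z(u)$ be the discounted reward of a policy $u$, and let $Z^{\rm opt}$ be its maximum. Whittle's bound is

$$Z^{W}=\min_\gamma L(\gamma),\qquad L(\gamma)=\sum_mV_{i_m}(\gamma)+\frac{\gamma K}{1-\beta}.$$

Call $S=\bigcup_mS_m$ a *priority set* if each $S_m$ consists of the states of project $m$ whose index exceeds some level. The level may depend on $m$. Suppose that the projects follow their $S_m$-active policies independently, with no resource constraint, and let $n^m$ be their paths. The *excess work* up to time $t$ is

$$D_t^S=\sum_mn_t^m-Kt.$$

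Whittle's relaxation takes account only of the mean of $D_\tau^S$. The next result shows that its positive part also constrains every feasible policy.

**Theorem 3.** (Conservation inequalities.) *For every priority set $S$ and every feasible policy $u$,*

$$\sum_{j\in S}w_j^Sx_j^0(u)\ge\mathbb E(D_\tau^S)^+,\qquad\sum_{j\notin S}w_j^Sx_j^1(u)\ge\mathbb E(D_\tau^S)^-,\tag{5.1}$$

*and the two inequalities have the same slack. If the projects are classical and $K=1$, then equality holds for every policy that engages a project in $S$ whenever there is one.*

*Proof.* Summing (2.2) over the projects shows that the two left-hand sides differ by $\mathbb ED_\tau^S$. So the slacks agree, and it suffices to consider the first inequality.

Let $\Phi(\mathbf i)=\mathbb E(D_\tau^S)^+$, regarded as a bounded function of the initial state. Let $\Phi(\mathbf i,\mathbf a)$ be the same expectation when the first actions are forced to be $\mathbf a\in\{0,1\}^M$. Thus $\Phi(\mathbf i)=\Phi(\mathbf i,\mathbf a^*)$, where $a_m^*=\mathbf 1\{i_m\in S\}$.

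Work on a product of supermodular realizations. By Theorem 1(ii), raising $a_m$ from 0 to 1 increases $D_\tau^S$ by a nonnegative amount with mean $w^S_{i_m}$. It therefore increases $\Phi(\mathbf i,\mathbf a)$ by an amount between 0 and $w^S_{i_m}$. Changing the coordinates one at a time gives

$$\Phi(\mathbf i)\le\Phi(\mathbf i,\mathbf a)+\sum_{m:\ i_m\in S,\ a_m=0}w^S_{i_m}.\tag{5.2}$$

If $\mathbf a$ is feasible, then $D_1^S=0$. Since $\tau$ is memoryless,

$$\Phi(\mathbf i,\mathbf a)=\beta\,\mathbb E[\Phi(\mathbf X_1)\mid\mathbf i,\mathbf a],$$

where $\mathbf X_1$ is the next joint state. Iterating (5.2) along the trajectory of $u$ proves (5.1).

Now let the projects be classical, realized as in Section 3.1, and let $K=1$. We check that (5.2) is an equality for the stated actions.

If no project is in $S$, then all but the engaged one rest forever. The excess work is never positive, and both sides vanish.

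Otherwise $\mathbf a$ engages a project in $S$. Any other project in $S$ leaves $S$ after some number $\sigma\le\infty$ of activations. Its work up to time $t\ge1$ is $\min(t-1,\sigma)$ under $\mathbf a$, and $\min(t,\sigma)$ under $\mathbf a^*$. These differ only if $\sigma\ge t$, and then already under $\mathbf a$ we have $D_t^S\ge1+(t-1)-t=0$. The positive part of the excess work thus increases by the full amount of the added work. ∎

**Theorem 4.** (A strengthening of Whittle's bound.) *For independent supermodular projects,*

$$Z^{\rm opt}\le Z^W-\int_{-\infty}^{\infty}\min\Big\{\mathbb E\big(D_\tau^{S(\gamma)}\big)^+,\ \mathbb E\big(D_\tau^{S(\gamma)}\big)^-\Big\}\,d\gamma.\tag{5.3}$$

*Any feasible policy falls short of the right-hand side by exactly the integral over $\gamma$ of its slack in (5.1) at $S(\gamma)$. For classical projects with $K=1$, the index policy attains the bound.*

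*Proof.* The convex function $L$ has subgradient $-\mathbb ED_\tau^{S(\gamma)}$ at $\gamma$. This tends to $K/(1-\beta)>0$ as $\gamma\to\infty$, and to $(K-M)/(1-\beta)<0$ as $\gamma\to-\infty$. Hence $L$ has a minimizer $\gamma^*$.

Sum (2.1) over the projects at $\gamma^*$, and substitute (2.3). The terms are nonnegative, so we may exchange sums and integrals:

$$Z(u)=Z^W-\int_{\gamma^*}^\infty\sum_{j\in S(\gamma)}w_j^{S(\gamma)}x_j^0(u)\,d\gamma-\int_{-\infty}^{\gamma^*}\sum_{j\notin S(\gamma)}w_j^{S(\gamma)}x_j^1(u)\,d\gamma.$$

For $\gamma>\gamma^*$ the mean excess work is nonpositive, so the minimum in (5.3) is its first term. For $\gamma<\gamma^*$ it is the second term. The first two assertions now follow from (5.1).

For the last assertion, the index policy engages a project in $S(\gamma)$ whenever there is one, simultaneously for all $\gamma$. All its slacks vanish by Theorem 3. ∎

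For classical bandits with $K=1$, the inequalities (5.1) are a form of the conservation laws of Bertsimas and Niño-Mora [3]. The integration over charges follows the proofs of Whittle [27] and Weber [25]. Brown and Smith [5] obtained a related bound for bandit superprocesses, whose passive projects remain frozen.

The bound (5.3) requires no calculation on the joint state space. With finitely many states, the integrand is a step function that jumps only at the indices. The law of each $D_t^S$ is a shifted convolution of $M$ laws on $\{0,\dots,t\}$, each computed from one project.

## 6. Examples

In Sections 6.1–6.3 the state includes an observed finite *environment* $e_t$, on which the actions have no effect. In period $t$ a disturbance $\xi_t$ is drawn from a finite set. Given the past, the law of $(\xi_t,e_{t+1})$ depends only on $e_t$.

The $k$th activation has an outcome $\eta_k$. These outcomes are i.i.d. bounded nonnegative integers, independent of the disturbances and the environment. Write $Y(k)=\eta_1+\dots+\eta_k$. Running each word of actions on these variables gives a realization, with

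$$\mathcal G_{t,k}=\sigma\big((\xi_s,e_{s+1})_{s<t},\ \eta_1,\dots,\eta_k\big).$$

All cost functions are assumed to grow at most polynomially. In each model the sum of the numerical state coordinates rises by a bounded amount per period. Exponential weights with a small exponent therefore satisfy Assumption 1, whatever the value of $\beta$.

**Theorem 5.** *The projects of Sections 6.1–6.3 are supermodular. They are therefore indexable for every $0<\beta<1$, and Theorems 3 and 4 apply to any independent collection of them.*

By Lemma 1, $F_H$ is the expectation of the realized reward over $H$ periods. To prove Theorem 5 it is thus enough to fix all the random variables, and to check that this reward is a supermodular function of the deterministic path.

Call a function $y$ of the path *meet-preserving* if $y(n\wedge n')=\min\{y(n),y(n')\}$. This class contains the constants and the coordinates $n_t$. It is closed under minima and under nondecreasing transformations.

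**Lemma 3.** *A meet-preserving function $y$ is supermodular. If $f$ is convex and nondecreasing on $\mathbb R$, then $f(Y(n_t)-y(n))$ is submodular.*

*Proof.* The function $y$ is nondecreasing, so $y(n\vee n')\ge\max\{y(n),y(n')\}$. This proves the first claim.

Put $p=Y(n_t)$ and $q=y(n)$, and define $p',q'$ from $n'$ in the same way. The values of the second function at $n\vee n'$ and $n\wedge n'$ sum to at most

$$f\big((p\vee p')-(q\vee q')\big)+f\big((p\wedge p')-(q\wedge q')\big).$$

These two arguments lie between $p-q$ and $p'-q'$, and have the same sum as that pair. Convexity gives the result. ∎

Convex nondecreasing costs on the nonnegative integers are extended to $\mathbb R$ by linear interpolation, and by a constant to the left of zero.

### 6.1. Release control of fork–join networks

Take a finite directed graph with a source node 0 that has no incoming arc. The other nodes are stations, and the arcs are buffers. An activation puts $\eta$ jobs into each buffer leaving the source.

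The disturbance $\xi_t$ is a list of stations, which attempt a service in turn. An attempt succeeds if all the station's incoming buffers are nonempty. It then removes a job from each of them, and adds a job to each outgoing buffer. This covers tandem lines and assembly operations. Reverse arcs model finite buffers between stations, and the environment can model breakdowns. The state consists of the buffer contents and $e_t$.

Each completion at station $v$ earns $r_v\ge0$. For each of finitely many directed routes $\pi$ starting at the source, a cost $f_\pi(e_t,x_\pi)$ is incurred per period. Here $x_\pi$ is the total content of the buffers along $\pi$, and $f_\pi$ is convex and nondecreasing in it. For a tandem line this allows any such cost of the total work in progress. It also allows linear holding rates $h_1\ge h_2\ge\dots\ge0$.

*Proof of supermodularity.* Let $C_v$ count the completions at $v$, and let $C_0$ count the jobs released, so that $C_0=Y(n_t)$ at epoch $t$. The buffer $(u,v)$ holds $c_{uv}+C_u-C_v$ jobs, where $c_{uv}$ is its initial content. An attempt at $v$ performs the update

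$$C_v\leftarrow\min\Big\{C_v+1,\ \min_{(u,v)}(c_{uv}+C_u)\Big\}.$$

By induction, every counter is meet-preserving at all times. The total completion reward up to time $H$ is $\sum_vr_vC_v$, which is therefore supermodular. If $\pi$ ends at $v$, then $x_\pi$ equals a constant plus $Y(n_t)-C_v$. So each holding cost is submodular by Lemma 3. ∎

### 6.2. Lost-sales production with a lead time

An activation at epoch $t$ produces a batch of $\eta$ units. The batch size is seen at the end of that period, and the batch joins the stock at the start of period $t+\ell$, where $\ell\ge1$ is fixed. The demand is $\xi_t$, and unmet demand is lost at a cost $p\ge0$ per unit. Leftover stock $x$ costs $f(e_t,x)$, where $f$ is convex and nondecreasing in $x$. The state consists of the stock, the $\ell-1$ batches in transit and $e_t$.

Veatch and Wein [23] derived an index for a one-dimensional lost-sales model. Zipkin [29] established the submodular structure of the single-item problem with lead times.

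*Proof of supermodularity.* The cumulative supply available in period $t$ is

$$U_t=c_t+Y\big(n_{(t+1-\ell)^+}\big),$$

where $c_t$ depends only on the initial state. Cumulative sales satisfy $C_0=0$ and $C_{t+1}=\min\{C_t+\xi_t,U_t\}$, so they are meet-preserving. The total cost is

$$\sum_{t<H}f(e_t,U_t-C_{t+1})+p\sum_{t<H}\xi_t-pC_H,$$

which is submodular by Lemma 3. ∎

### 6.3. Status updating with a buffer

A source generates a new packet when $\xi_t=1$, and keeps only its freshest packet. An activation transmits that packet. The transmission succeeds if its outcome $\eta\in\{0,1\}$ equals 1, and the result is known at once.

Let $g_t$ and $z_t$ be the time stamps of the freshest packets at the source and at the receiver, with $z_t\le g_t\le t$. The state is $(t-g_t,t-z_t,e_t)$. The cost is $f(e_t,t-z_t)$, where $f$ is nondecreasing in the age but need not be convex.

Indices for Bernoulli sources under the time-average criterion are derived in [13] and [21]. A PCL analysis of buffered models is proposed as future work in [19]. Here both the source and the penalty may be Markov-modulated.

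*Proof of supermodularity.* We have

$$f(e_t,t-z_t)=f(e_t,0)+\sum_{\theta=z_0+1}^{t}\big[f(e_t,t-\theta+1)-f(e_t,t-\theta)\big]\,\mathbf 1\{z_t<\theta\}.$$

Let $s$ be the smaller of $t$ and the first epoch at which the source's stamp is at least $\theta$. It does not depend on the actions. Then $z_t<\theta$ exactly when no transmission succeeds at epochs $s,\dots,t-1$. Hence

$$\mathbf 1\{z_t<\theta\}=\big(1+Y(n_s)-Y(n_t)\big)^+,$$

which is submodular by Lemma 3. The coefficients in the sum are nonnegative. ∎

### 6.4. Delayed observations

Suppose that the state is seen with a fixed delay $d\ge1$. The *delayed project* has states $(i,g)$, where $i$ is the state $d$ periods ago and $g=g_1\cdots g_d$ lists the actions taken since then. Action $a$ earns $(\mathbf P^{g_1}\cdots\mathbf P^{g_d}\mathbf R^a)_i$. It leads to $(j,g_2\cdots g_da)$ with probability $p^{g_1}_{ij}$. Assumption 1 carries over, with weights $\kappa^d\mu_i$.

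**Proposition 1.** *Suppose that from every state the project has a supermodular realization in which $\mathcal G_{t,k}=\mathcal G_t$ does not depend on $k$. Then its delayed version is supermodular, and hence indexable, for every $d$.*

*Proof.* Start from $(i,g)$, and use the given realization from $i$. For $h\in\{0,1\}^t$, write $gh=h'h''$ with $h'$ of length $t$. The states $(X_{h'},h'')$ and the σ-fields $\mathcal G_t$ form a realization of the delayed project. Its reward for action $a$ is $\mathbb E[R^a_{X_{gh}}\mid\mathcal G_t]$.

Prefixing $g$ maps its schedules to schedules of the original realization, and this map commutes with $\vee$ and $\wedge$. The delayed reward over $H$ periods is $F_{H+d}$ of the prefixed schedule, minus a constant. It is therefore supermodular. ∎

Proposition 1 covers all three models above when the outcome $\eta$ is deterministic. It does not cover the model of [12], in which an open gate admits a random arrival that is itself observed late.

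### 6.5. A restless problem for which the bound is exact

Let $M=2$ and $K=1$. Each project has a net inventory $x\in\mathbb Z$. Action $a$ raises it to $y=x+a$, at a cost $y^2$. An independent demand, equal to 0 or 1 with probability $\frac12$ each, is then subtracted. For fixed demands each cost is a function of one step, so the projects are supermodular. Let the initial inventories be $-1$ and $0$.

By (1.1), the problem with charge $\gamma$ is to minimize $\mathbb E\sum_t\beta^t[y_t^2+\gamma(1-\beta)y_t]$. Let $z$ be the integer nearest to $-\gamma(1-\beta)/2$, ignoring the countably many ties. Producing exactly when $x<z$ makes $y_t$ the attainable value nearest to $z$ at every epoch, and so is optimal. Denote the resulting levels by $y_t^{m,z}$.

At $\gamma=0$ both projects have zero cost, and their total expected discounted work is $1/(1-\beta)$. Hence $\gamma^*=0$ and $Z^W=0$.

The index policy engages the project with the lower inventory. By induction, its levels satisfy $|\hat y^1_t-\hat y^2_t|\le1$. The two terms of

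$$D_{t+1}^{S(\gamma)}=\sum_{m=1}^2\big(y_t^{m,z}-\hat y_t^m\big)$$

therefore never have opposite signs. For $\gamma<0$ we have $z\ge0$, and the negative part of this sum is $\sum_m(\hat y_t^m-z)^+$.

Within $\gamma<0$, the value $z=0$ occupies an interval of length $1/(1-\beta)$, and each $z\ge1$ an interval of twice that length. For an integer $y$,

$$y^++2\sum_{z\ge1}(y-z)^+=(y^+)^2.$$

The range $\gamma>0$ contributes $(y^-)^2$ in the same way. So the integral in (5.3) equals $\mathbb E\sum_t\beta^t\sum_m(\hat y_t^m)^2$, which is the cost of the index policy. The bound is thus exact, and the index policy is optimal.

Since $\hat y_t^1+\hat y_t^2$ has variance $t/2$, the optimal cost is at least $\beta/[4(1-\beta)^2]$. Whittle's relaxation bounds that cost below only by zero.

## 7. Concluding remarks

Supermodularity in cumulative work can be checked on sample paths, without solving any control problem. For finite projects with distinct indices it supplies both requirements of PCL-indexability: positive marginal workloads and admissible rewards. It also yields conservation inequalities for the original problem with its hard resource constraint.

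The results have three limits. First, necessity is proved for the variants of a given finite realization, and a single indexable project need not be supermodular. Second, our verification method needs information that depends on how much work has been done, and not on when it was done. It does not reach sensing models such as that of [7]. Third, we prove no general performance guarantee for the index policy, and we do not claim that (5.3) dominates the higher-order relaxations of [4].

Theorem 4 does bound the suboptimality of the index policy by an integral of the slacks in (5.1). Estimating those slacks for the models of Section 6 is a natural next step.

## References

[1] AKBARZADEH, N. AND MAHAJAN, A. (2022). Conditions for indexability of restless bandits and an $\mathcal O(K^3)$ algorithm to compute Whittle index. *Adv. Appl. Prob.* **54**, 1164–1192.

[2] ALTMAN, E., GAUJAL, B. AND HORDIJK, A. (2003). *Discrete-Event Control of Stochastic Networks: Multimodularity and Regularity* (Lecture Notes Math. **1829**). Springer, Berlin.

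[3] BERTSIMAS, D. AND NIÑO-MORA, J. (1996). Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. *Math. Operat. Res.* **21**, 257–306.

[4] BERTSIMAS, D. AND NIÑO-MORA, J. (2000). Restless bandits, linear programming relaxations, and a primal-dual index heuristic. *Operat. Res.* **48**, 80–90.

[5] BROWN, D. B. AND SMITH, J. E. (2013). Optimal sequential exploration: bandits, clairvoyants, and wildcats. *Operat. Res.* **61**, 644–665.

[6] CARO, F. AND YOO, O. S. (2010). Indexability of bandit problems with response delays. *Prob. Eng. Inf. Sci.* **24**, 349–374.

[7] DANCE, C. R. AND SILANDER, T. (2019). Optimal policies for observing time series and related restless bandit problems. *J. Mach. Learn. Res.* **20**, paper 35.

[8] GAST, N., GAUJAL, B. AND KHUN, K. (2023). Testing indexability and computing Whittle and Gittins index in subcubic time. *Math. Meth. Operat. Res.* **97**, 391–436.

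[9] GITTINS, J. C. (1979). Bandit processes and dynamic allocation indices (with discussion). *J. R. Statist. Soc. B* **41**, 148–177.

[10] GLASSERMAN, P. AND YAO, D. D. (1994). *Monotone Structure in Discrete-Event Systems*. John Wiley, New York.

[11] HAJEK, B. (1985). Extremal splittings of point processes. *Math. Operat. Res.* **10**, 543–556.

[12] JACKO, P. AND NIÑO-MORA, J. (2008). Admission control and routing to parallel queues with delayed information via marginal productivity indices. In *Proc. 3rd Int. Conf. Performance Evaluation Methodologies and Tools*.

[13] JIANG, Z., KRISHNAMACHARI, B., ZHOU, S. AND NIU, Z. (2018). Can decentralized status update achieve universally near-optimal age-of-information in wireless multiaccess channels? arXiv:1803.08189.

[14] MANDELBAUM, A. (1986). Discrete multi-armed bandits and multi-parameter processes. *Prob. Theory Relat. Fields* **71**, 129–147.

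[15] MILGROM, P. AND SHANNON, C. (1994). Monotone comparative statics. *Econometrica* **62**, 157–180.

[16] NIÑO-MORA, J. (2001). Restless bandits, partial conservation laws and indexability. *Adv. Appl. Prob.* **33**, 76–98.

[17] NIÑO-MORA, J. (2020). A verification theorem for threshold-indexability of real-state discounted restless bandits. *Math. Operat. Res.* **45**, 465–496.

[18] NIÑO-MORA, J. (2023). Markovian restless bandits and index policies: a review. *Mathematics* **11**, 1639.

[19] NIÑO-MORA, J. (2026). Age of information cost minimization with no buffers, random arrivals and unreliable channels: a PCL-indexability analysis. arXiv:2601.13130.

[20] PUTERMAN, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley, New York.

[21] TANG, Z., SUN, Z., YANG, N. AND ZHOU, X. (2021). Whittle index based scheduling policy for minimizing the cost of age of information. arXiv:2109.05869.

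[22] TOPKIS, D. M. (1978). Minimizing a submodular function on a lattice. *Operat. Res.* **26**, 305–321.

[23] VEATCH, M. H. AND WEIN, L. M. (1996). Scheduling a make-to-stock queue: index policies and hedging points. *Operat. Res.* **44**, 634–647.

[24] WALSH, J. B. (1981). Optional increasing paths. In *Processus Aléatoires à Deux Indices* (Lecture Notes Math. **863**). Springer, Berlin, pp. 172–201.

[25] WEBER, R. R. (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Prob.* **2**, 1024–1033.

[26] WEBER, R. R. AND STIDHAM, S., JR (1987). Optimal control of service rates in networks of queues. *Adv. Appl. Prob.* **19**, 202–218.

[27] WHITTLE, P. (1980). Multi-armed bandits and the Gittins index. *J. R. Statist. Soc. B* **42**, 143–149.

[28] WHITTLE, P. (1988). Restless bandits: activity allocation in a changing world. In *A Celebration of Applied Probability* (J. Appl. Prob. **25A**), ed. J. Gani. Applied Probability Trust, Sheffield, pp. 287–298.

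[29] ZIPKIN, P. (2008). On the structure of lost-sales inventory models. *Operat. Res.* **56**, 937–944.
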